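\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\hJ}{\hat J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Elliptic optimal control with an analytic control nonlinearity: Parent state, downward search and a sharp criterion for reaching the global optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control landscape method searches for an optimal control by descending from the stationary control $u\equiv0$, called the parent state. We determine when such a search can be guaranteed to succeed. The model is the $H^1$-regularized tracking problem for a linear elliptic equation $\cA y=g(u)$ in dimension $n\le3$. The function $g$ is real analytic, is bounded together with two derivatives, and has a nondegenerate global extremum at $0$. The outcome is decided by one explicit inequality for $g$, which involves neither the domain nor the regularization parameter. If it holds, then for every target a single gradient descent from near the parent state converges to a global optimum, at a rate $O(1/t)$ that is uniform in the target and in the regularization parameter. If it fails and $n\ge2$, then there are targets with arbitrarily many optimal states, and no finite number of searches depending continuously on the target approximates the optimum for all targets. If it fails and $g$ is even, then for an open set of targets all chains of gradient descents and small perturbations issuing from the parent state miss the optimum. A variant for unreachable targets allows semilinear state equations and identifies the global optima of two benchmark problems.
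\end{abstract}

\noindent\textbf{Keywords:} non-convex optimal control, control landscape, downward search, hidden convexity, topological complexity

\noindent\textbf{MSC Classification:} 49K20, 49M41, 65K10, 90C26

\section{Introduction}

\subsection{Motivations}

When a local solver is applied to a non-convex optimal control problem, its output depends on the initial guess. Du, Liu, Zhang and Zheng \cite{DLZZ} proposed to weaken this dependence by adapting the solution landscape method \cite{Yin19,Yin20} to optimal control. Their \emph{downward search} starts from the stationary control $u\equiv0$, the \emph{parent state}. It perturbs this state, follows a functional high-index saddle dynamics (FHiSD) to stationary points of lower Morse index, and repeats until minima are reached. The lowest minima found in this way are reported in \cite{DLZZ} as ``most likely'' global. The question behind the method is therefore the following. \emph{For which problems is a search from the parent state, or any search with a bounded number of runs, certain to find the optimal control, whatever the target?}

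Earlier results leave this open. Su et al.\ \cite{Su} proved that any two stationary points of a coercive finite-dimensional Morse--Smale energy with simple Hessian eigenvalues are joined by a chain of trajectories of an improved saddle dynamics. The chain may need upward as well as downward steps. Ahmad Ali, Deckelnick and Hinze \cite{ADH} certify a stationary point of a semilinear problem as global when its adjoint state is small enough. Pighin \cite{Pighin} constructed semilinear problems with two global minimizers. Christof and Hafemeyer \cite{CH} showed that every non-affine, weakly continuous control-to-state map leads to nonuniqueness and to the absence of a continuous solution map, provided that both the desired state and a desired control may vary. They point out that this conclusion can fail when the desired control is fixed to be zero, as it is in \cite{DLZZ}.

In this work we answer the question for linear state equations with a nonlinear control, by a necessary and sufficient condition on the nonlinearity.

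\subsection{Non-convex optimal control model}

Let $\Omega\subset\R^n$, $1\le n\le3$, be a bounded domain that is convex or of class $C^{1,1}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|u\|_{H^1}^2=\|\nabla u\|^2+\|u\|^2$. Given $\lambda>0$ and a target $y_d\in L^2(\Omega)$, consider
\begin{equation}\label{ocp}
\min_{u\in H_0^1(\Omega)}\hJ(u):=\frac12\|y_u-y_d\|^2+\frac\lambda2\|u\|_{H^1}^2,
\end{equation}
where the state $y_u$ solves
\begin{equation}\label{state}
\cA y+d(x,y)=g(u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.
\end{equation}
Here $\cA y=-\sum_{i,j}\partial_{x_i}(a_{ij}\partial_{x_j}y)+cy$ is symmetric and uniformly elliptic, with $a_{ij}\in C^1(\overline\Omega)$ and $0\le c\in L^\infty(\Omega)$. Thus $S:=\cA^{-1}$ preserves positivity and is an isomorphism from $L^2(\Omega)$ onto $Y:=H^2(\Omega)\cap H_0^1(\Omega)\subset C(\overline\Omega)$; see \cite{Grisvard}. ``Optimal'' always means globally optimal, and an optimal state is the state of an optimal control.

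Except in Sections \ref{sec:descent} and \ref{sec:bench}, we work under the following assumption.

\medskip
\noindent\textbf{Assumption G.} We have $d=0$. The function $g$ is real analytic on $\R$, the functions $g,g',g''$ are bounded, $g(0)=0=\min g$, and $g''(0)>0$.
\medskip

Adding a constant to $g$ or changing its sign amounts to changing the target, so any nondegenerate global extremum at $0$ can be normalized in this way. Since $g'(0)=0$, the parent state is stationary for every target.

Let $p_u\in Y$ solve the adjoint equation $\cA p+d_y(x,y_u)p=y_u-y_d$. Then
\[
\langle\hJ'(u),w\rangle=\lambda(\nabla u,\nabla w)+\lambda(u,w)+(p_ug'(u),w),
\]
and the FHiSD of index $0$ in \cite{DLZZ} is the gradient flow
\begin{equation}\label{flow}
\dot u=\lambda\Delta u-\lambda u-p_u\,g'(u),\qquad u(0)=u_0\in H_0^1(\Omega).
\end{equation}
The map $u\mapsto p_ug'(u)$ is globally Lipschitz on $L^2(\Omega)$, and $p_u$ is bounded in $L^\infty(\Omega)$ independently of $u$. By standard parabolic theory, \eqref{flow} has a unique solution in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;Y)$ for every $T$. Moreover, $u(t)\in H_0^1(\Omega)$ depends continuously on $(u_0,y_d)$, and $\hJ(u(t))$ is nonincreasing.

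We measure the success of a search in two ways.

\emph{The downward landscape.} For $\sigma>0$, let $\cD_\sigma$ be the smallest set of stationary points that contains $0$ and is closed under the following step: choose $z\in\cD_\sigma$, run \eqref{flow} from any $u_0$ with $\|u_0-z\|_{L^\infty}\le\sigma$, and add every stationary point at which $u(t)$ accumulates in $L^2(\Omega)$ as $t\to\infty$. All perturbations are allowed, so this describes an exhaustive downward search along gradient connections, through saddle points as well as minima.

\emph{The number of searches.} Let $\cN\in\{1,2,\dots,\infty\}$ be the least $N$ with the following property. For every compact set $\cT\subset L^2(\Omega)$ of targets and every $\varepsilon>0$, there are sets $\cT_1,\dots,\cT_N$ covering $\cT$ and continuous maps $\mathcal U_j:\cT_j\to H_0^1(\Omega)$ such that
\begin{equation}\label{search}
\hJ(\mathcal U_j(y_d))\le\min\hJ+\varepsilon\quad\text{for each target }y_d\in\cT_j.
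\end{equation}
The maps may depend on $\cT$ and $\varepsilon$. This covers every method that returns the best of $N$ candidates depending continuously on the target, however the candidates are computed.

Both notions turn out to be governed by the following condition.

\medskip
\noindent\textbf{Arch condition.} Possibly after replacing $g(s)$ by $g(-s)$, the derivative $g'$ has a first positive zero $b$, and
\begin{equation}\label{arch}
g'(t)^2\le g'(s)^2+2g''(s)\bigl(g(t)-g(s)\bigr)\quad\text{for all }s\in(0,b),\ t\in\R.
\end{equation}

Geometrically, the plane curve $t\mapsto(g(t),g'(t)^2)$ lies below every tangent of its first arch. An example is $g(s)=1-\cos2\pi s$.

\subsection{Contributions of the work}

The first three results hold under Assumption G, for arbitrary fixed $\Omega$, $\cA$ and $\lambda$.

\begin{itemize}
\item If the arch condition holds, then for every target the optimal state is unique, and one descent from the parent state converges to an optimal control. The error in the cost is $O(1/t)$, with a constant independent of $y_d$ and $\lambda$ for a fixed initial perturbation. In addition, $\cN=1$ (Theorem \ref{thm:pos}).

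\item If the arch condition fails, then $\cN=\infty$, and the number of optimal states is unbounded as the target varies (Theorem \ref{thm:many}). For $n=1$ we assume here that $g$ vanishes only at $0$. So either one search suffices, or no finite number does.

\item If the arch condition fails and $g$ is even, then there are $\sigma>0$ and an open set of targets for which $\cD_\sigma$ contains no optimal control (Theorem \ref{thm:fail}). For even $g$, the arch condition is thus necessary and sufficient for the downward search along gradient connections to succeed for all targets.

\item For targets lying above all reachable states, a weaker condition on an even $g$ suffices, and a semilinear term is allowed under an explicit bound (Theorem \ref{thm:one}). This identifies, for every $\lambda>0$, the global optima of the one-dimensional example and of Case 1 in \cite{DLZZ}.
\end{itemize}

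The convergence proof combines known ideas: hidden convexity of the Dirichlet integral \cite{BO,BF}, convexity of $|\nabla m|^2/Q(m)$ for concave $Q$ \cite{DNS}, and the use of a Bregman distance for a reparametrized gradient flow \cite{ABB,AW}. A pointwise convexity criterion for a different energy appears in \cite[Section 5]{Cao}. The general theory in \cite{FHH} requires a change of variables with Lipschitz inverse, which fails precisely at the parent state.

The main part of the paper is the converse. It uses a duality argument in the spirit of the theory of Chebyshev sets \cite{Asplund}, rapidly oscillating controls, and Lebesgue's covering theorem. The number $\cN$ is modeled on Smale's topological complexity \cite{Smale}; for single continuous near-best approximations see \cite{KKV}.

Section \ref{sec:pos} proves global convergence. Section \ref{sec:cell} shows that a violation of the arch condition produces a local problem with several isolated minimizers, and Section \ref{sec:neg} turns this into obstructions for \eqref{ocp}. Section \ref{sec:ex} treats examples, and the last section discusses the scope of the results.

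\section{Global convergence of the downward search}\label{sec:pos}

\subsection{A descent estimate}\label{sec:descent}

In this subsection $g\in C^2(\R)$ is bounded together with $g'$ and $g''$, and satisfies $g'(0)=g'(b)=0$ and $g'>0$ on $(0,b)$. We allow a semilinear term of the following kind, for which the facts stated after \eqref{flow} remain valid.

\medskip
\noindent\textbf{Assumption D.} The function $d$ is measurable in $x$ and $C^2$ in $y$, with $d_y\ge0$. The functions $d,d_y,d_{yy}$ are bounded on $\Omega\times[-M,M]$ for every $M$.
\medskip

Put $U_b:=\{u\in H_0^1(\Omega):0\le u\le b\}$. We call $u\in U_b$ \emph{interior} if $\operatorname{ess\,sup}u<b$ and $u$ has a positive lower bound on each compact subset of $\Omega$. An initial guess $u_0\in H_0^1(\Omega)\cap C(\overline\Omega)$ is \emph{admissible} if $0<u_0<b$ in $\Omega$ and
\[
I(u_0):=\int_\Omega\log\frac{b^2}{u_0(b-u_0)}\,dx<\infty .
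\]
For example, $\sigma\dist(\cdot,\partial\Omega)$ is admissible for all small $\sigma>0$.

A \emph{gauge} is a function $h\in C^3([0,b])$ such that $h(0)=h'(0)=0$, $h'(s)\ge c_h\min\{s,b-s\}$ for some $c_h>0$, and
\begin{equation}\label{gauge}
h'(t)^2\le h'(s)^2+2h''(s)\bigl(h(t)-h(s)\bigr),\qquad
h(t)-h(s)\le h'(s)\frac{t^2-s^2}{2s}
\end{equation}
for $s\in(0,b)$ and $t\in[0,b]$. The function $h(s)=s^2$ is a gauge.

\begin{lemma}\label{lm:picone}
Let $h$ be a gauge, let $u\in U_b$ be interior, and let $v\in U_b$ have compact support. Then
\begin{equation}\label{w}
w:=\frac{h(u)-h(v)}{h'(u)}
\end{equation}
belongs to $H_0^1(\Omega)$, and $(\nabla u,\nabla w)+(u,w)\ge\frac12\|u\|_{H^1}^2-\frac12\|v\|_{H^1}^2$.
\end{lemma}

\begin{proof}
The function $h/h'$ is Lipschitz on $[0,\operatorname{ess\,sup}u]$ and vanishes at $0$, and $h'(u)$ has a positive lower bound on the support of $v$. Hence $w\in H_0^1(\Omega)$. With $\rho=h'(v)/h'(u)$ we have
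\[
\nabla w=\Bigl[1+\frac{h''(u)(h(v)-h(u))}{h'(u)^2}\Bigr]\nabla u-\rho\nabla v .
\]
By the first inequality in \eqref{gauge}, the bracket is at least $(1+\rho^2)/2$. Therefore
\[
\nabla u\cdot\nabla w\ge\tfrac12|\nabla u|^2-\tfrac12|\nabla v|^2+\tfrac12|\rho\nabla u-\nabla v|^2 .
\]
The second inequality in \eqref{gauge} gives $uw\ge(u^2-v^2)/2$. Adding and integrating proves the claim.
\end{proof}

\begin{lemma}\label{lm:descent}
Suppose there are a gauge $h$ and $\nu>0$ such that, for all $u,v,w$ as in Lemma \ref{lm:picone},
\begin{equation}\label{track}
(p_ug'(u),w)\ge\tfrac12\|y_u-y_d\|^2-\tfrac12\|y_v-y_d\|^2+\nu\|y_u-y_v\|^2 .
\end{equation}
Then $\hJ$ has a unique minimizer $u^*$ in $U_b$, and every minimizing sequence in $U_b$ converges to $u^*$ in $H_0^1(\Omega)$. For every admissible $u_0$, the solution of \eqref{flow} stays in $U_b$, converges to $u^*$ in $H_0^1(\Omega)$, and satisfies
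\begin{equation}\label{rate}
\hJ(u(t))-\hJ(u^*)\le\frac{C_h\,I(u_0)}{t}\quad(t>0),\qquad C_h:=\frac{b\max h'}{c_h}.
\end{equation}
\end{lemma}

\begin{proof}
We first check that $u(t)$ is interior, uniformly on bounded time intervals. Since $g'(0)=0$, the function $u$ solves $\dot u=\lambda\Delta u+c_1u$ with a bounded coefficient $c_1(x,t)$. Thus $u(t)\ge e^{-Ct}e^{\lambda t\Delta}u_0$, where $\Delta$ carries Dirichlet conditions. The right-hand side has a positive lower bound on compact subsets of $\Omega\times[0,\infty)$. Since $g'(b)=0$, the function $z=b-u$ solves $\dot z-\lambda\Delta z+c_2z=\lambda u\ge0$ with $c_2$ bounded and $z=b$ on $\partial\Omega$. Thus $z\ge e^{-Ct}\min(b-u_0)>0$.

For $a\in[0,b]$ and $s\in(0,b)$ define
\[
\beta(a,s):=\int_a^s\frac{h(r)-h(a)}{h'(r)}\,dr\ge0 .
\]
We have $(h(b)-h(r))/h'(r)\le C_h/r$ and $h(r)/h'(r)\le C_h/(b-r)$. Using the first bound for $a>s$ and the second for $a<s$, we get
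\[
\beta(a,s)\le C_h\log\frac{b^2}{s(b-s)} .
\]
Let $v\in U_b$ have compact support, and define $w(t)$ from $u(t)$ and $v$ by \eqref{w}. The chain rule gives, for a.e.\ $t$,
\[
\frac{d}{dt}\int_\Omega\beta(v,u(t))\,dx=(\dot u,w)=-\langle\hJ'(u),w\rangle .
\]
We apply Lemma \ref{lm:picone} and \eqref{track} and integrate in time to obtain
\begin{equation}\label{integrated}
\int_0^t\Bigl[\hJ(u(s))-\hJ(v)+\nu\|y_{u(s)}-y_v\|^2\Bigr]ds\le C_hI(u_0).
\end{equation}
By density, \eqref{integrated} holds for all $v\in U_b$.

Minimizers in $U_b$ exist by the direct method. If $v$ is one of them, then \eqref{integrated} and the monotonicity of $\hJ(u(s))$ give \eqref{rate}, and also $\int_0^\infty\|y_{u(s)}-y_v\|^2ds<\infty$. Two minimizers must therefore have the same state. They coincide because $g$ is injective on $[0,b]$.

Finally, a minimizing sequence in $U_b$ is bounded, so by uniqueness it converges weakly to $u^*$. The tracking term is weakly continuous, so the $H^1$ norms converge too, and the convergence is strong. This applies in particular to $u(t)$ as $t\to\infty$.
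\end{proof}

\subsection{Convergence under the arch condition}

The next lemma shows that every control can be folded into $U_b$ without changing its state or increasing its cost.

\begin{lemma}\label{lm:fold}
Under Assumption G and the arch condition, $g|_{[0,b]}$ is a gauge and $g'$ is concave on $[0,b]$. Moreover, there is a $1$-Lipschitz map $\pi:\R\to[0,b]$ with $\pi(0)=0$ and $g\circ\pi=g$.
\end{lemma}

\begin{proof}
Define $Q$ on $(0,g(b))$ by $Q(g(s))=g'(s)^2$ for $s\in(0,b)$. Then $Q'(g(s))=2g''(s)$, and \eqref{arch} says that $Q$ lies below its tangents. So $Q$ is concave, $g''$ is nonincreasing on $[0,b]$, and $g'$ is concave there.

Since $g'$ is positive on $(0,b)$ and vanishes at both ends, three facts follow: $g'(s)\ge c_g\min\{s,b-s\}$ for some $c_g>0$, $g''(b)<0$, and $g'(s)/s$ is nonincreasing. The last fact means that $\rho\mapsto g(\sqrt\rho)$ is concave on $[0,b^2]$, which is the second inequality in \eqref{gauge}. Hence $g|_{[0,b]}$ is a gauge.

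Letting $s\to b$ in \eqref{arch} shows that $g\le g(b)$ on $\R$. So $\pi:=(g|_{[0,b]})^{-1}\circ g$ is well defined and continuous. Outside the discrete set where $g\in\{0,g(b)\}$ we have $\pi'(t)=g'(t)/g'(\pi(t))$. Taking $s=\pi(t)$ in \eqref{arch} gives $|\pi'(t)|\le1$.
\end{proof}

\begin{theorem}\label{thm:pos}
Let Assumption G and the arch condition hold. Then for every $\lambda>0$ and every $y_d\in L^2(\Omega)$:
\begin{itemize}
\item[$(a)$] There is exactly one optimal control $u^*$ in $U_b$, and all optimal controls have the same state.
\item[$(b)$] For every admissible $u_0$, the flow \eqref{flow} converges to $u^*$ in $H_0^1(\Omega)$, and
\[
\hJ(u(t))-\min_{H_0^1(\Omega)}\hJ\le\frac{C\,I(u_0)}{t},
\]
where $C$ depends only on $g$. In particular, $u^*\in\cD_\sigma$ for every $\sigma>0$.
\item[$(c)$] The map $y_d\mapsto u^*$ is continuous from $L^2(\Omega)$ to $H_0^1(\Omega)$, so that $\cN=1$.
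\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lm:fold}, $\pi(u)\in U_b$ has the same state as $u$, and $\hJ(\pi(u))\le\hJ(u)$. So the minimum over $U_b$ is the global minimum. With the gauge $h=g$ we have
\[
(p_ug'(u),w)=(p_u,g(u)-g(v))=(y_u-y_d,y_u-y_v),
\]
which is \eqref{track} with equality and $\nu=1/2$. Lemma \ref{lm:descent} gives $(b)$. It also gives $(a)$, because every optimal $u$ satisfies $\pi(u)=u^*$.

Since $g$ is bounded, $\hJ(u)$ is continuous in $y_d$, uniformly in $u$. If $y_d^j\to y_d$, the corresponding optimal controls in $U_b$ therefore form a minimizing sequence for $y_d$, and they converge to $u^*$. This proves $(c)$.
\end{proof}

\begin{remark}\label{rm:adm}
By Harnack chains, a positive solution of $-\Delta z+c_1z=0$ with bounded $c_1$ is bounded below by a multiple of a power of $\dist(\cdot,\partial\Omega)$. This has two consequences. First, small positive multiples of the first eigenfunction of $\hJ''(0)=\lambda(1-\Delta)+g''(0)p_0$ are admissible. So a descent along the most unstable direction of the parent state reaches $u^*$. Second, every nonzero stationary point in $U_b$ is admissible, by the strong maximum principle, and hence equals $u^*$.
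\end{remark}

\section{Analysis of a cell problem}\label{sec:cell}

Throughout this section Assumption G holds and $B$ is the unit ball of $\R^n$. For $q\in C_c^\infty(B)$ and $v\in H^1(B)$ set
\[
E_q(v):=\int_B\Bigl(\frac12|\nabla v|^2+q\,g(v)\Bigr)dx,\qquad V(q):=\min_{H_0^1(B)}E_q .
\]
Let $\cM_q$ be the set of minimizers in $H_0^1(B)$. A \emph{$\delta$-minimizer} of $E_q$ is a function $v\in H_0^1(B)$ with $E_q(v)\le V(q)+\delta$. Since $g$ is bounded, the direct method gives the following compactness property. If $q_j\to q$ in $L^2(B)$ and $v_j$ is a $\delta_j$-minimizer of $E_{q_j}$ with $\delta_j\to0$, then a subsequence of $v_j$ converges in $L^2(B)$ to an element of $\cM_q$.

We call $q$ a \emph{tie} if $g(v)$ is not the same function for all $v\in\cM_q$. Our aim is to show that a tie exists whenever the arch condition fails, and that its minimizers are isolated.

\subsection{Existence of a tie}

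\begin{lemma}\label{lm:mix}
Suppose that there is no tie. Let $v_j\in H_0^1(B)$ be finitely many functions, and let $\theta_j\ge0$ with $\sum_j\theta_j\le1$. Then there is $v\in H_0^1(B)$ with
\[
g(v)=\sum_j\theta_jg(v_j),\qquad\|\nabla v\|^2\le\sum_j\theta_j\|\nabla v_j\|^2 .
\]
\end{lemma}

\begin{proof}
After adding the zero function we may assume $\sum_j\theta_j=1$. Put $m=\sum_j\theta_jg(v_j)$ and $e=\frac12\sum_j\theta_j\|\nabla v_j\|^2$. Then
\begin{equation}\label{Vbound}
V(q)\le e+(q,m)\quad\text{for all }q .
\end{equation}
Let $m_q$ be the common value of $g(v)$ on $\cM_q$. For $\eta\in C_c^\infty(B)$ we have
\[
t(\eta,m_{q+t\eta})\le V(q+t\eta)-V(q)\le t(\eta,m_q),
\]
and $m_{q+t\eta}\to m_q$ as $t\to0$ by compactness. So $V$ has the directional derivative $(\eta,m_q)$.

Take increasing finite-dimensional spaces $X_k\subset C_c^\infty(B)$ whose union is dense in $L^2(B)$, with orthogonal projections $\Pi_k$. By \eqref{Vbound}, the function $V(q)-(q,m)-\|q\|^2/(2k)$ attains its maximum on $X_k$ at some $q_k$. At this point $q_k=k\,\Pi_k(m_{q_k}-m)$. For $v^k\in\cM_{q_k}$, inequality \eqref{Vbound} at $q_k$ reads
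\[
\tfrac12\|\nabla v^k\|^2+k\,\|\Pi_k(g(v^k)-m)\|^2\le e .
\]
Any weak limit point $v$ of $v^k$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:tie}
Under Assumption G, if the arch condition fails, then a tie exists.
\end{theorem}

\begin{proof}
We assume that there is no tie and derive the arch condition in three parts.

\medskip
\noindent\textbf{Part I: Reduction to paths.}
Let $z_j:[0,4]\to\R$ be finitely many Lipschitz functions with $z_j(0)=0$, and let $\theta_j\ge0$ with $\sum_j\theta_j\le1$. We claim that there is $z\in H^1(0,4)$ with
\begin{equation}\label{paths}
z(0)=0,\qquad g(z)=\sum_j\theta_jg(z_j),\qquad\int_0^4z'^2\le\sum_j\theta_j\int_0^4z_j'^2 .
\end{equation}
Put $\tau(\rho)=c_n\int_{\max\{\rho,1/2\}}^1r^{1-n}dr$, where $c_n$ is chosen so that $\tau(1/2)=4$. For any $z\in H^1(0,4)$,
\[
\int_{1/2}^1\Bigl|\frac{d}{d\rho}z(\tau(\rho))\Bigr|^2\rho^{n-1}d\rho=c_n\int_0^4z'^2 .
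\]
Apply Lemma \ref{lm:mix} to $v_j(x)=z_j(\tau(|x|))$. For almost every unit vector $\omega$, the function $\rho\mapsto v(\rho\omega)$ lies in $H^1(1/2,1)$, vanishes at $\rho=1$, and satisfies $g(v)=\sum_j\theta_jg(v_j)$. Choose such an $\omega$ for which $\int_{1/2}^1|\partial_\rho v(\rho\omega)|^2\rho^{n-1}d\rho$ does not exceed its average over $\omega$. Then $z(\tau(\rho)):=v(\rho\omega)$ satisfies \eqref{paths}.

\medskip
\noindent\textbf{Part II: One arch is the concave envelope.}
Let $I_-=(b_-,0)$ and $I_+=(0,b_+)$ be the maximal intervals adjacent to $0$ on which $g'\ne0$. They may be unbounded. Define $Q_\pm(g(s))=g'(s)^2$ for $s\in I_\pm$, and set $Q_\pm=0$ on the rest of $(0,\infty)$. These functions are continuous on $(0,\infty)$, because $g'(s)\to0$ as $s\to b_\pm$. For infinite $b_\pm$ this follows from the monotonicity of $g$ on $I_\pm$ and the boundedness of $g$ and $g''$.

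Let $M=\sup g$. For $0<\mu<M$ define
\[
\hat Q(\mu):=\sup\Bigl\{\sum_j\theta_jg'(t_j)^2:\ \sum_j\theta_jg(t_j)=\mu\Bigr\},
\]
where the supremum is over finite convex combinations. The function $\hat Q$ is bounded, concave and positive, and $\hat Q\ge Q_\pm$. We claim that $\hat Q=Q_+$ on $(0,M)$ or $\hat Q=Q_-$ on $(0,M)$.

Suppose instead that there are $\mu_1,\mu_2\in(0,M)$ with
\begin{equation}\label{strict}
Q_+(\mu_1)<\hat Q(\mu_1),\qquad Q_-(\mu_2)<\hat Q(\mu_2).
\end{equation}
Fix a small $\varepsilon>0$. By taking the product of two convex combinations, we find common weights $\theta_j$ with sum $1$ and points $t_{1j},t_{2j}$ such that
\[
\sum_j\theta_jg(t_{ij})=\mu_i,\qquad\hat Q(\mu_i)-\varepsilon\le\sum_j\theta_jg'(t_{ij})^2\le\hat Q(\mu_i),\qquad i=1,2.
\]
Let $T_1=[1,2]$ and $T_2=[3,4]$. For an integer $k\ge1$, let $z_j$ be the continuous function with $z_j(0)=0$ that is affine on $[0,1]$ and on $[2,3]$ and satisfies
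\[
z_j(\tau)=t_{ij}+\varepsilon g'(t_{ij})\sin(2\pi k\tau)\quad\text{on }T_i .
\]
Fix $s_0\in I_+$, put $z_0(\tau)=s_0\min\{\tau,1\}$, and define
\[
m:=(1-\varepsilon)\sum_j\theta_jg(z_j)+\varepsilon g(z_0).
\]
The function $m$ is piecewise smooth and positive on $(0,4]$. Let $Z$ be the set of its values at the integers and at the zeros of $m'$. This set has measure zero by Sard's theorem. Hence we can choose $\kappa\in(1-\varepsilon,1)$ such that $g(b_\pm)/\kappa\notin Z$ whenever $b_\pm$ is finite.

By Part I there is $z\in H^1(0,4)$ with $z(0)=0$, $g(z)=\kappa m$ and
\begin{equation}\label{upper}
\int_0^4z'^2\le2\pi^2\varepsilon^2k^2\bigl(\hat Q(\mu_1)+\hat Q(\mu_2)\bigr)+C_\varepsilon ,
\end{equation}
where $C_\varepsilon$ does not depend on $k$. The function $z$ does not vanish on $(0,4]$, because $m>0$ there. It also avoids $b_\pm$. Indeed, if $z(\tau_0)=b_\pm$, then $g'(b_\pm)=0$ gives
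\[
\kappa|m(\tau)-m(\tau_0)|\le C|z(\tau)-z(\tau_0)|^2\le C|\tau-\tau_0|\,\Bigl|\int_{\tau_0}^\tau z'^2\Bigr|=o(|\tau-\tau_0|),
\]
so that $g(b_\pm)/\kappa=m(\tau_0)\in Z$, contrary to the choice of $\kappa$.

Consequently $z((0,4])\subset I_\varsigma$ for a single sign $\varsigma$, and $z'^2=(\kappa m')^2/Q_\varsigma(\kappa m)$ almost everywhere. On $T_i$ we have
\[
|\kappa m-\mu_i|\le C\varepsilon,\qquad
|\kappa m'|\ge\bigl(\hat Q(\mu_i)-C\varepsilon\bigr)\,2\pi k\varepsilon\,|\cos(2\pi k\tau)|,
\]
where $C$ depends only on $g$. We insert these bounds in \eqref{upper}, divide by $2\pi^2\varepsilon^2k^2$, and let $k\to\infty$ along a sequence on which $\varsigma$ is constant. This gives
\[
\sum_{i=1}^2\frac{(\hat Q(\mu_i)-C\varepsilon)^2}{\max_{|\mu-\mu_i|\le C\varepsilon}Q_\varsigma(\mu)}\le\hat Q(\mu_1)+\hat Q(\mu_2).
\]
Now let $\varepsilon\to0$, again with $\varsigma$ constant. We obtain $Q_\varsigma(\mu_i)>0$ and
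\[
\sum_{i=1}^2\frac{\hat Q(\mu_i)^2}{Q_\varsigma(\mu_i)}\le\sum_{i=1}^2\hat Q(\mu_i).
\]
Since $Q_\varsigma\le\hat Q$, this forces $Q_\varsigma(\mu_i)=\hat Q(\mu_i)$ for both $i$, which contradicts \eqref{strict}.

\medskip
\noindent\textbf{Part III: The arch condition.}
After a reflection we may assume $Q_+=\hat Q$ on $(0,M)$. Let $s\in I_+$ and let $t$ satisfy $0<g(t)<M$. Since $Q_+$ is concave and $Q_+'(g(s))=2g''(s)$,
\[
g'(t)^2\le\hat Q(g(t))\le g'(s)^2+2g''(s)\bigl(g(t)-g(s)\bigr).
\]
Such points $t$ are dense, so the outer inequality holds for all $t\in\R$. Concavity of $Q_+$ also makes $g'$ concave on $I_+$. If $b_+$ were infinite, the positive concave function $g'$ would be nondecreasing, and $g$ would be unbounded. So $b_+$ is finite, and the arch condition holds.
\end{proof}

\subsection{Finiteness of the set of minimizers}

\begin{lemma}\label{lm:finite}
For every $q\in C_c^\infty(B)$, the set $\cM_q$ is finite.
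\end{lemma}

\begin{proof}
Minimizers are zeros of the map $v\mapsto-\Delta v+qg'(v)$ from $H^2(B)\cap H_0^1(B)$ to $L^2(B)$. This map is analytic, since $H^2(B)\subset C(\overline B)$. By the equation and elliptic regularity, $\cM_q$ is compact in $H^2(B)$.

Suppose that $\cM_q$ is infinite. Its accumulation points form a nonempty compact set. Choose one of them, $v$, for which $\int_Bv$ is largest. The operator $-\Delta+qg''(v)$ is nonnegative because $v$ is a minimizer, and it is not invertible because $v$ is not isolated. Its kernel is therefore spanned by a first eigenfunction $\varphi>0$.

The Lyapunov--Schmidt reduction and the analytic implicit function theorem \cite{BT} give an analytic curve $v_t=v+t\varphi+O(t^2)$, $|t|<t_0$, that contains all zeros near $v$. The analytic function $t\mapsto E_q(v_t)$ equals $V(q)$ along a sequence of nonzero $t$ tending to $0$, so it is constant. Thus $v_t$ is an accumulation point of $\cM_q$ for all small $t$. But $\int_Bv_t>\int_Bv$ for small $t>0$, a contradiction.
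\end{proof}

\section{Obstructions to the global search}\label{sec:neg}

\subsection{Construction of the targets}

We place $L$ small copies of the cell problem in $\Omega$ and penalize $g(u)$ outside them. Fix $q,\eta\in C_c^\infty(B)$, a number $a>0$, and distinct points $x_1,\dots,x_L\in\Omega$. For small $r>0$, the closed balls $\overline{B_{2r}(x_i)}$ are disjoint and lie in $\Omega$. Put
\[
\Omega_r:=\Omega\setminus\bigcup_i\overline{B_r(x_i)},
\]
and choose $\chi\in C^\infty(\R^n)$ that is positive on $\Omega_r$ and zero elsewhere. For $K>0$ and $\xi\in\Xi:=[-a,a]^L$ define
\begin{equation}\label{targets}
P_\xi(x):=\frac{\lambda}{r^2}\sum_{i=1}^L(q+\xi_i\eta)\Bigl(\frac{x-x_i}{r}\Bigr)+K\chi(x),\qquad y_d^\xi:=-\cA P_\xi .
\end{equation}
Since $P_\xi\in Y$, the target $y_d^\xi$ lies in $L^2(\Omega)$. For this target,
\begin{equation}\label{expand}
\hJ(u)=\tfrac12\|y_d^\xi\|^2+(P_\xi,g(u))+\tfrac12\|Sg(u)\|^2+\tfrac\lambda2\|u\|_{H^1}^2,\qquad p_u=P_\xi+S^2g(u).
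\end{equation}
We write $u_i(x):=u(x_i+rx)$ for $x\in B$, and call $u$ \emph{nearly optimal} if $\hJ(u)\le\min\hJ+\lambda r^n$.

\begin{lemma}\label{lm:loc}
Let Assumption G hold. Suppose that $L=1$, or $n\ge2$, or $g$ vanishes only at $0$. Let $\delta>0$. Then for every sufficiently small $r$ there is $K_0$ with the following property. If $K\ge K_0$, $\xi\in\Xi$, and $u$ is nearly optimal for $y_d^\xi$, then each $u_i$ is within $L^2(B)$-distance $\delta$ of a $\delta$-minimizer of $E_{q+\xi_i\eta}$.
\end{lemma}

\begin{proof}
Consider the control that vanishes on $\Omega_r$ and whose rescalings lie in $\cM_{q+\xi_i\eta}$. For this control, both $\|u\|^2$ and $\|Sg(u)\|^2$ are $O(r^n)$. Comparing with it in \eqref{expand}, we find that every nearly optimal $u$ satisfies
\begin{equation}\label{compare}
\sum_iE_{q+\xi_i\eta}(u_i)+r^{2-n}\int_{\Omega_r}\Bigl(\frac12|\nabla u|^2+\frac K\lambda\chi\,g(u)\Bigr)dx\le\sum_iV(q+\xi_i\eta)+Cr^2,
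\end{equation}
with $C$ independent of $r$, $K$ and $\xi$. Fix $r$ with $Cr^2\le\delta/2$.

Suppose that the conclusion fails for sequences $K_j\to\infty$, $\xi^j\to\xi$ and $u^j$. By \eqref{compare}, a subsequence of $u^j$ converges weakly in $H_0^1(\Omega)$ to some $u$ with $g(u)=0$ on $\Omega_r$. The zeros of $g$ are isolated, so $u$ is constant on each component of $\Omega_r$. If $L=1$ or $n\ge2$, every component reaches $\partial\Omega$. Hence, under any of the three hypotheses, $u=0$ on $\Omega_r$ and $u_i\in H_0^1(B)$.

Lower semicontinuity in \eqref{compare} now shows that each $u_i$ is a $\delta/2$-minimizer of $E_{q+\xi_i\eta}$. For large $j$ it is therefore a $\delta$-minimizer of $E_{q+\xi_i^j\eta}$, and $\|u_i^j-u_i\|\le\delta$. This is a contradiction.
\end{proof}

\subsection{The number of optimal states and of searches}

We use Lebesgue's covering theorem \cite[Chapter IV]{HW}: \emph{if an $L$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in at least $L+1$ of these sets.} The same holds for relatively open sets, since an open cover can be shrunk to a closed one.

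\begin{theorem}\label{thm:many}
Let Assumption G hold and let the arch condition fail. If $n=1$, assume also that $g$ vanishes only at $0$. Then for every $\lambda>0$ and $L\ge1$ there are a compact set $\cT\subset L^2(\Omega)$ and $\varepsilon>0$ such that:
\begin{itemize}
\item[$(a)$] Some target in $\cT$ has at least $L+1$ distinct optimal states.
\item[$(b)$] If $\cT_1,\dots,\cT_N$ cover $\cT$ and carry continuous maps satisfying \eqref{search}, then $N\ge L+1$.
\end{itemize}
In particular, $\cN=\infty$.
\end{theorem}

\begin{proof}
\textbf{Part I: Labels of nearly optimal controls.}
Let $q$ be a tie, which exists by Theorem \ref{thm:tie}. Choose $\eta\in C_c^\infty(B)$ such that $\ell(v):=(\eta,g(v))$ is not constant on $\cM_q$. By Lemma \ref{lm:finite} there are $\ell_0\in\R$ and $\gamma>0$ with
\[
\min_{\cM_q}\ell<\ell_0<\max_{\cM_q}\ell,\qquad|\ell-\ell_0|\ge3\gamma\ \text{ on }\cM_q .
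\]
By compactness there is $\delta_0>0$ such that $|\ell-\ell_0|\ge2\gamma$ on all $\delta_0$-minimizers of $E_q$. Fix $a>0$ with $4a\sup|\ell|\le\delta_0$. Then fix a positive $\delta\le\min\{\delta_0/2,\gamma a\}$ so small that $\ell$ changes by at most $\gamma$ over $L^2$-distances at most $\delta$.

Let $v$ be a $\delta$-minimizer of $E_{q+t\eta}=E_q+t\ell$ with $|t|\le a$. Then $v$ is a $\delta_0$-minimizer of $E_q$, so $|\ell(v)-\ell_0|\ge2\gamma$. If $t=a$, comparison with $\cM_q$ gives
\[
\ell(v)\le\min_{\cM_q}\ell+\delta/a\le\ell_0-2\gamma .
\]
In the same way, $\ell(v)\ge\ell_0+2\gamma$ if $t=-a$.

Choose $r$ and $K$ as in Lemma \ref{lm:loc}, and set $\cT:=\{y_d^\xi:\xi\in\Xi\}$ and $\varepsilon:=\lambda r^n$. Every nearly optimal $u$ for $y_d^\xi$ satisfies $|\ell(u_i)-\ell_0|\ge\gamma$ for all $i$. It therefore has a \emph{label}
\[
\alpha(u):=\bigl(\operatorname{sign}(\ell(u_i)-\ell_0)\bigr)_{i=1}^L\in\{-1,1\}^L .
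\]
The label depends only on $g(u)=\cA y_u$, and it is locally constant along $L^2$-continuous families of nearly optimal controls. By the previous paragraph, a label $\alpha$ never occurs when $\xi$ lies in
\[
F_\alpha:=\bigcup_{i=1}^L\{\xi\in\Xi:\xi_i=\alpha_ia\}.
\]
The set $F_\alpha$ contains one face out of each pair of opposite faces of $\Xi$.

\medskip
\noindent\textbf{Part II: Proof of $(a)$.}
Let $Z_\alpha$ be the set of $\xi$ for which some optimal control has label $\alpha$. The optimal controls for $\xi\in\Xi$ are bounded in $H_0^1(\Omega)$, and their weak limits are optimal for the limit target. So $Z_\alpha$ is closed. These sets cover $\Xi$, and $Z_\alpha\cap F_\alpha=\emptyset$. By Lebesgue's theorem some $\xi$ has optimal controls with $L+1$ different labels, and hence with $L+1$ different states.

\medskip
\noindent\textbf{Part III: Proof of $(b)$.}
Let $X_j:=\{\xi:y_d^\xi\in\cT_j\}$, and let $X_{j,\alpha}\subset X_j$ be the set on which $\mathcal U_j(y_d^\xi)$ has label $\alpha$. It is relatively open in $X_j$. With the convention $\dist(\xi,\emptyset)=\infty$, put
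\[
O_{j,\alpha}:=\bigl\{\xi\in\Xi\setminus F_\alpha:\ \dist(\xi,X_{j,\alpha})<\dist(\xi,X_j\setminus X_{j,\alpha})\bigr\}.
\]
These sets are open in $\Xi$ and contain $X_{j,\alpha}$, so they cover $\Xi$. None of them meets two opposite faces. For fixed $j$ they are pairwise disjoint, so each point lies in at most $N$ of them. Lebesgue's theorem gives $N\ge L+1$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:many}, let finitely many initial guesses in $H_0^1(\Omega)$ be given, each depending continuously on the target. Then there are a target and $\varepsilon>0$ such that all the corresponding solutions of \eqref{flow} satisfy $\hJ(u(t))\ge\min\hJ+\varepsilon$ for all $t\ge0$.
\end{corollary}

\begin{proof}
Let $L$ be the number of initial guesses, and take $\cT$ and $\varepsilon$ from Theorem \ref{thm:many}. The targets for which some solution has $\hJ(u(t))<\min\hJ+\varepsilon$ form an open set that increases with $t$. If these sets covered $\cT$, then one of them would. The $L$ solutions at that time would contradict Theorem \ref{thm:many}$(b)$.
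\end{proof}

\subsection{Failure of the exhaustive downward search}

The set $\cD_\sigma$ allows an unlimited number of runs, so Theorem \ref{thm:many} does not apply to it. We instead construct a barrier that separates the parent state from all optimal controls.

\begin{theorem}\label{thm:fail}
Let Assumption G hold, let $g$ be even, and let the arch condition fail. Then for every $\lambda>0$ there are a nonempty open set $\mathcal O\subset L^2(\Omega)$ and $\sigma,\varepsilon>0$ such that, for every $y_d\in\mathcal O$,
\[
\hJ(z)\ge\min\hJ+\varepsilon\quad\text{for all }z\in\cD_\sigma .
\]
\end{theorem}

\begin{proof}
\textbf{Part I: A barrier in the cell.}
Let $q$ be a tie. The finite set $\cM_q$ is invariant under $v\mapsto|v|$. Let $v_1$ be a nonnegative element with the smallest integral. Choose $v_2\in\cM_q$ with $g(v_2)\ne g(v_1)$, and $\eta\in C_c^\infty(B)$ such that $\ell(v):=(\eta,g(v))$ satisfies $\ell(v_2)<\ell(v_1)$.

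Fix a closed $L^2$-ball around $v_1$ that contains no other element of $\cM_q$. For small $\zeta>0$, let $w$ minimize $E_q(v)-\zeta\int_Bv$ among the functions $v\in\zeta+H_0^1(B)$ in this ball. Replacing $w$ by $|w|$ preserves the constraints and does not increase the functional, so we take $w\ge0$. Comparison with $v_1+\zeta$ and compactness show that $w\to v_1$ in $L^2(B)$ as $\zeta\to0$. For small $\zeta$ the ball constraint is thus inactive, and
\begin{equation}\label{barrier}
-\Delta w+qg'(w)=\zeta\ \text{ in }B,\qquad w=\zeta\ \text{ on }\partial B .
\end{equation}
Hence $w$ is smooth on $\overline B$. It is positive, because \eqref{barrier} cannot hold at an interior zero of $w\ge0$.

Every nonnegative minimizer other than $v_1$ exceeds $v_1$ on a set of positive measure. We can therefore fix $\zeta$ so small that $g'>0$ on $(0,2\zeta]$ and
\begin{equation}\label{only}
v\in\cM_q,\quad|v|\le w\quad\Longrightarrow\quad|v|=v_1 .
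\end{equation}

We claim that for all small $a>0$, no $a^2$-minimizer of $E_{q+a\eta}$ is within $L^2$-distance $a^2$ of the set $\{v\in L^2(B):|v|\le w\}$. Indeed, comparison with $v_2$ shows that every $a^2$-minimizer satisfies $\ell\le\ell(v_2)+a$. If the claim failed along a sequence $a\to0$, compactness would give $v\in\cM_q$ with $|v|\le w$ and $\ell(v)\le\ell(v_2)<\ell(v_1)$. This contradicts \eqref{only}. We fix such an $a$, small enough that also $a\|\eta\|_{L^\infty}\|g'\|_{L^\infty}\le\zeta/2$.

\medskip
\noindent\textbf{Part II: A barrier in $\Omega$.}
Take the target \eqref{targets} with $L=1$ and $\xi=a$. Extend $w$ smoothly to $\R^n$, so that $\zeta/2\le w\le2\zeta$ outside $B$ and $w=\zeta$ for $|x|\ge2$. Since $q$ vanishes near $\partial B$, we have $-\Delta w=\zeta$ on $\partial B$. Hence $-\Delta w\ge0$ for $1\le|x|\le\rho$, with some $\rho\in(1,2)$. Put $W(x):=w((x-x_1)/r)$. We claim that, for small $r$ and then large $K$,
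\begin{equation}\label{super}
-\lambda\Delta W+p_u\,g'(W)\ge0\ \text{ in }\Omega\quad\text{for every }u\in H_0^1(\Omega).
\end{equation}

By \eqref{expand}, $p_u=P_\xi+S^2g(u)$, and $0\le S^2g(u)\le C$ with $C$ independent of $u$, $r$ and $K$. In $B_r(x_1)$, the left-hand side of \eqref{super} is at least $\lambda\zeta/(2r^2)-C\|g'\|_{L^\infty}$ by \eqref{barrier}. This is positive for small $r$. Outside $B_r(x_1)$ we have $p_ug'(W)\ge K\chi g'(W)\ge0$. There $-\Delta W\ge0$, except possibly on the compact shell $\rho r\le|x-x_1|\le2r$. On this shell $\chi g'(W)$ has a positive minimum, so \eqref{super} holds for large $K$.

We choose $r$ and $K$ so that Lemma \ref{lm:loc} also applies with $\delta=a^2$. By Part I, every control with $|u|\le W$ then satisfies $\hJ(u)>\min\hJ+\lambda r^n$.

A small change of the target in $L^2(\Omega)$ changes $\hJ(u)$ by a small amount and $p_u$ by a small amount in $L^\infty(\Omega)$, uniformly in $u$. Also $\min W>0$. So there are a bounded open neighborhood $\mathcal O$ of $y_d^\xi$ and $c_0>0$ such that, for all $y_d\in\mathcal O$,
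\begin{align}
&-\lambda\Delta W+\lambda W+p_ug'(W)\ge c_0&&\text{for all }u,\label{s1}\\
&\hJ(u)\ge\min\hJ+\varepsilon&&\text{if }|u|\le W,\label{s2}
\end{align}
where $\varepsilon:=\lambda r^n/2$.

\medskip
\noindent\textbf{Part III: Trapping of the search.}
Put $\widetilde W(t):=W-\sigma(1-e^{-t})$. The adjoint states are uniformly bounded and $g'$ is Lipschitz. So by \eqref{s1} we can fix $\sigma\in(0,\min W)$ such that
\[
\partial_t\widetilde W-\lambda\Delta\widetilde W+\lambda\widetilde W+p_ug'(\widetilde W)\ge0\quad\text{for all }u\text{ and all }y_d\in\mathcal O .
\]
Along a solution of \eqref{flow}, regard $p_{u(t)}$ as a given bounded coefficient. Then $\widetilde W$ is a supersolution, and $-\widetilde W$ is a subsolution because $g'$ is odd. By parabolic comparison, $|u_0|\le W$ implies $|u(t)|\le\widetilde W(t)$. Every accumulation point $z$ of $u(t)$ then satisfies $|z|\le W-\sigma$.

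The set of stationary points with $|z|\le W-\sigma$ therefore contains $0$ and is closed under the step that defines $\cD_\sigma$. It contains $\cD_\sigma$, and \eqref{s2} completes the proof.
\end{proof}

Combining Theorems \ref{thm:pos}, \ref{thm:many} and \ref{thm:fail} gives the following characterization.

\begin{theorem}\label{thm:main}
Let Assumption G hold, and fix $\Omega$, $\cA$ and $\lambda>0$. If $n=1$, assume also that $g$ vanishes only at $0$. Then the following statements are equivalent:
\begin{itemize}
\item[$(a)$] $g$ satisfies the arch condition.
\item[$(b)$] Every target has exactly one optimal state.
\item[$(c)$] The number of optimal states is bounded uniformly in the target.
\item[$(d)$] $\cN=1$.
\item[$(e)$] $\cN<\infty$.
\end{itemize}
If $g$ is even, then $(a)$ is also equivalent, without the extra assumption for $n=1$, to:
\begin{itemize}
\item[$(f)$] For every target and every $\sigma>0$, the set $\cD_\sigma$ contains an optimal control.
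\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{A sharp threshold}

Suppose that $g$ is even and $2b$-periodic, with $g'>0$ on $(0,b)$. Then the curve $(g,g'^2)$ consists of a single arch, and the arch condition says exactly that $g'$ is concave on $[0,b]$. Consider
\[
g_\mu(s)=1-\cos s+\mu(1-\cos2s),\qquad|\mu|<\tfrac14 .
\]
These functions satisfy Assumption G, and
\[
g_\mu'(s)=(1+4\mu\cos s)\sin s,\qquad g_\mu'''(s)=-(1+16\mu\cos s)\sin s .
\]
They all have the same critical points and the same critical values. Nevertheless, the downward landscape contains an optimal control for all targets and all $\sigma$ if and only if $|\mu|\le1/16$. For $n\ge2$, the number $\cN$ jumps from $1$ to $\infty$ at this threshold.

\subsection{Unreachable targets and two benchmark problems}\label{sec:bench}

In the experiments of \cite{DLZZ}, the target lies on one side of all reachable states. The adjoint state then has a sign, and the gauge $h(s)=s^2$ can be used.

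\begin{theorem}\label{thm:one}
Let Assumption D hold. Let $g\in C^2(\R)$ be even, with $|g(s)|\le C(1+|s|^3)$. Suppose that $g(b)=\max g$ for some $b>0$, and that $g'(s)/s$ is positive and nonincreasing on $(0,b)$. Let $y^0\le y^1$ solve \eqref{state} with the constant right-hand sides $g(0)$ and $g(b)$. Assume that $y_d\ge y^1$ and
\[
\vartheta:=\|S(y_d-y^0)\|_{L^\infty}\,\sup\bigl\{|d_{yy}(x,y)|:x\in\Omega,\ y^0(x)\le y\le y^1(x)\bigr\}<1 .
\]
Then for every $\lambda>0$ there is $u^*\in U_b$ such that the set of optimal controls is $\{u^*,-u^*\}$. From every admissible $u_0$, the flow \eqref{flow} converges to $u^*$ in $H_0^1(\Omega)$ and satisfies \eqref{rate} with $C_h=b^2$.
\end{theorem}

\begin{proof}
For a control $u$, put $\bar u=\min\{|u|,b\}\in U_b$. Then $g(u)\le g(\bar u)\le g(b)$, and the comparison principle gives $y_u\le y_{\bar u}\le y^1\le y_d$. Hence $\hJ(\bar u)\le\hJ(u)$, with strict inequality unless $|u|\le b$. It is thus enough to minimize over $U_b$. For this purpose we may modify $g$ outside $[0,b]$ so that Section \ref{sec:descent} applies.

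For $u\in U_b$, comparison gives $y^0\le y_u\le y^1$ and $-S(y_d-y^0)\le p_u\le0$. For $u,v\in U_b$, the difference $z=y_u-y_v$ solves
\[
\cA z+d_y(x,y_u)z=g(u)-g(v)+R,\qquad R:=d(x,y_v)-d(x,y_u)+d_y(x,y_u)z .
\]
Taylor's formula gives $|p_uR|\le\vartheta z^2/2$. Testing with $p_u$, we obtain
\[
(p_u,g(u)-g(v))\ge\tfrac12\|y_u-y_d\|^2-\tfrac12\|y_v-y_d\|^2+\tfrac{1-\vartheta}2\|z\|^2 .
\]
Take $h(s)=s^2$ and $c_h=2$, so that $w=(u^2-v^2)/(2u)$ and $C_h=b^2$. Concavity of $\rho\mapsto g(\sqrt\rho)$ gives $g'(u)w\le g(u)-g(v)$. Since $p_u\le0$, inequality \eqref{track} holds with $\nu=(1-\vartheta)/2$, and Lemma \ref{lm:descent} applies.

Every optimal control $u$ now satisfies $|u|=u^*$. By the strong maximum principle, either $u^*\equiv0$ or $u^*>0$ in $\Omega$. Since $u$ is continuous by elliptic regularity, $u=\pm u^*$.
\end{proof}

\noindent\textbf{The one-dimensional example of \cite{DLZZ}.} After changing the signs of $g$, $y$ and $y_d$, the data are
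\[
\Omega=(0,1),\quad\cA y=-y''+y,\quad d=y^3,\quad g(s)=-\cos2\pi s-0.001s^2,\quad y_d=2\sin\pi x .
\]
The function $g'(s)/s=2\pi\sin(2\pi s)/s-0.002$ decreases on $(0,1/2]$ and has one zero $b<1/2$ there. For $s\ge1/2$ we have $g(s)\le g(1/2)\le g(b)$, so $g(b)=\max g$. Since $|g|\le1$ on $[0,b]$, both $|y^0|$ and $|y^1|$ are at most $x(1-x)/2\le\min\{1/8,y_d\}$. Finally,
\[
\vartheta\le\tfrac18\cdot\tfrac{17}8\cdot\tfrac68<1 .
\]
So Theorem \ref{thm:one} applies.

\medskip
\noindent\textbf{Case 1 of \cite{DLZZ}.} Here $\Omega=(0,1)^2$, $\cA=-\Delta+1$, $d=0$, $y_d=2$, and
\[
g(s)=e^{-(s+1)^2}+e^{-(s-1)^2}-e^{-s^2}.
\]
We have $g'(s)/s=2e^{-s^2}k(s)$, where
\[
k(s)=1+\frac2e\Bigl(\frac{\sinh2s}{s}-\cosh2s\Bigr)=1+\frac2e\sum_{j\ge0}\frac{1-2j}{(2j+1)!}(2s)^{2j}.
\]
The function $k$ decreases strictly from $1+2/e$ to $-\infty$. At its zero $b$, the function $g$ attains its maximum, and $g'(s)/s$ is positive and decreasing on $(0,b)$. Since $g\le2$, we have $y^1\le2=y_d$. So Theorem \ref{thm:one} applies with $\vartheta=0$.

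In both problems, for every $\lambda>0$, the optimal control is therefore unique up to sign and is the limit of one descent from the parent state. By the argument of Remark \ref{rm:adm}, any nonzero stationary point with values in $[0,b]$ is globally optimal.

\begin{remark}
The success in Case 1 depends on the target. The function $g-g(0)$ is even and satisfies Assumption G. A computation gives $b>1.2$ and
\[
g'''(b)=8be^{-b^2}\Bigl[\frac4e\bigl(b\sinh2b-\cosh2b\bigr)-1\Bigr].
\]
The bracket increases with $b$ and is positive at $1.2$, so $g'''(b)>0$. Thus $g'$ is not concave on $[0,b]$, and the arch condition fails by Lemma \ref{lm:fold}. Theorems \ref{thm:many} and \ref{thm:fail} therefore apply to the same state equation with other targets.
\end{remark}

\section{Concluding remarks}

Under Assumption G and for $n\ge2$, a single inequality for the scalar function $g$ separates two kinds of problems. In the first, one descent from the parent state reaches the global optimum for every target. In the second, no bounded number of continuous searches does, and for even $g$ even the exhaustive downward search fails on an open set of targets.

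The scope of the negative results should be kept in mind. The set $\cD_\sigma$ is built from gradient connections. Trajectories of the FHiSD with positive index need not follow such connections, so they are constrained only by Theorem \ref{thm:many}, and only when a bounded number of runs depends continuously on the target. The targets in \eqref{targets} vary on small scales, and we claim no bound on their size. We have not obtained a necessary and sufficient condition for semilinear state equations, nor for statement $(f)$ of Theorem \ref{thm:main} when $g$ is not even. The global optima of Cases 2 and 3 of \cite{DLZZ} also remain to be identified.

\end{document}
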